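\documentclass[10pt]{article}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cNN}{\mathcal{NN}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ide}{\mathrm{Id}}
\newcommand{\hP}{\widehat{\P}}
\newcommand{\hphi}{\widehat{\varphi}}
\newcommand{\conv}{\rightsquigarrow}
\DeclareMathOperator{\supp}{supp}

\begin{document}
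\title{Risk Sharing from Samples: An Elementary Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Burzoni, Doldi and Monzio Compagnoni showed that the value and the optimal allocations of a risk sharing problem with law-invariant convex risk measures are the almost sure limits of their empirical counterparts. We give a short, self-contained proof for every $p\in[1,\infty]$. It rests on an exchange between two cells of a finite partition and on one chain of inequalities. The existence theorem for comonotonic optimal allocations, which the original proof takes as an input, comes out of the same chain. The representation of the inf-convolution by neural networks follows as well.
\end{abstract}

\section{Introduction}
Two agents with risk measures $\rho_1$ and $\rho_2$ have to divide a position $X\in L^p$ between them. The least total risk they can reach is the \emph{inf-convolution}
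\begin{equation}\label{eq:infconv}
\rho_1\square\rho_2(X):=\inf\big\{\rho_1(Z)+\rho_2(X-Z)\ :\ Z\in L^p\big\},
\end{equation}
whose study for convex risk measures began with \citep{BE05}. Under law invariance, \citep{JST08} and \citep{FS08} proved that the infimum is attained by a \emph{comonotonic} allocation, that is, at $Z=f(X)$ with $f$ and $\ide-f$ nondecreasing. On this basis, \citep{BDM24} developed a numerical method in which $f$ is a neural network and the law of $X$ is replaced by that of a sample. Their main convergence result (Theorem 3.3) says that the empirical values and optimal allocations converge almost surely. Their Theorems 2.8 and 2.11 say that networks reach the value \eqref{eq:infconv}.

The original proof of convergence has two layers. The first is the existence theorem of \citep{FS08}, which is quoted. Behind it stand the monotonicity of law-invariant convex functionals for the convex order and the comonotonic improvement theorem of \citep{LM94}, extended to integrable positions in \citep{LR08}; see \citep{CDG12,DDGR25} for other proofs of the latter. The second layer is a stability analysis over Wasserstein spaces, which ends with Berge's maximum theorem. For $p<\infty$, the convergence of the values can also be obtained by combining \citep{FS08} with the consistency theorem of \citep{KSZ14}, but this route still needs the first layer.

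Our observation is that the first layer can be dropped. An empirical law has finite support, and for finitely many states comonotonicity follows by taking a point of least norm (Lemma \ref{lem:finite}). The empirical optimizer is then at least as good as \emph{every} simple allocation, whether or not that allocation is a function of the position. Simple allocations are dense, so one passage to the limit, displayed in \eqref{eq:chain}, gives three things together: the existence of a comonotonic optimum, the convergence of the values, and the optimality of all limits of empirical optimizers. The convex order, duality, Wasserstein distances and correspondences play no role. Apart from basic measure theory, the convergence proof quotes only the strong law of large numbers and the Ascoli--Arzel\`a theorem.

The individual devices are known, and our contribution is the shorter route through them. Transfers between two states come from \citep{LM94}. Selecting an improvement by minimizing a strictly convex functional comes from \citep{CDG12}, and averaging identically distributed copies from \citep{JST06,Sv10}. The compactness of Lipschitz allocations is used in \citep{JST08,FS08,BDM24}. Lemma \ref{lem:cont} contains the classical Namioka--Klee argument, see \citep{BF10}. Lemma \ref{lem:coupling} is the usual quantile coupling followed by the Riesz--Scheff\'e argument; such couplings serve the same purpose in \citep{Sh13,KSZ14,BDM24}.

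Section \ref{sec:framework} contains the finite case and the passage to the limit. In Section \ref{sec:nn}, which is not needed afterwards, we derive both network approximation theorems at once, without weighted spaces. The main result is Theorem \ref{thm:main} in Section \ref{sec:conv}. Its statement makes explicit a normalization of cash that appears in a footnote of \citep{BDM24} and cannot be omitted, see Remark \ref{rem:cash}.

We end with some notation. The law of $Y$ is $\P_Y$, its support is $\supp\P_Y$, and $Y$ is \emph{simple} if it takes finitely many values. The identity of $\R$ is $\ide$, and
\[
\cA:=\big\{f:\R\to\R\ :\ f(0)=0,\quad 0\le f(x)-f(y)\le x-y\ \text{ for all } x\ge y\big\}.
\]
Equivalently, $f(0)=0$ and both $f$ and $\ide-f$ are $1$-Lipschitz, so $\cA$ is the class $\cA^0_{\rm Lip}$ of \citep{BDM24}. Convergence in $\cA$ means uniform convergence on bounded sets. By Ascoli--Arzel\`a, $\cA$ is sequentially compact.

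\section{The theoretical framework}\label{sec:framework}
Fix a non-atomic probability space $(\Omega,\mathcal F,\P)$ and $p\in[1,\infty]$, and write $L^p=L^p(\Omega,\mathcal F,\P)$.

\begin{definition}
A \emph{convex risk measure} is a convex map $\rho:L^p\to\R$ such that $\rho(0)=0$, $\rho(Y)\le\rho(Z)$ for $Y\ge Z$ (monotonicity), and $\rho(Z+c)=\rho(Z)-c$ for $c\in\R$ (cash additivity). We say that $\rho$
\begin{itemize}
\item is \emph{law-invariant} if $\rho(Z)$ depends only on $\P_Z$;
\item is \emph{strictly convex} if $\rho(\lambda Y+(1-\lambda)Z)<\lambda\rho(Y)+(1-\lambda)\rho(Z)$ whenever $\lambda\in(0,1)$ and $Y-Z$ is not a.s.\ constant;
\item has the \emph{Lebesgue property}, for $p=\infty$, if $\rho(Z_N)\to\rho(Z)$ whenever $Z_N\to Z$ a.s.\ and $\sup_N\|Z_N\|_\infty<\infty$.
\end{itemize}
\end{definition}

\begin{assumption}
Throughout, $\rho_1,\rho_2:L^p\to\R$ denote two law-invariant convex risk measures.
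\end{assumption}

For $Y,Z\in L^p$ and a Borel function $f$ with $f(Y)\in L^p$, put
\[
R(Z,Y):=\rho_1(Z)+\rho_2(Y-Z),\qquad J(f,Y):=R(f(Y),Y).
\]
By law invariance, $J(f,Y)$ depends on $Y$ only through $\Q=\P_Y$. The value of the risk sharing problem on $(\R,\Q)$ is
\[
v(\Q):=\inf\big\{J(f,Y)\ :\ f\in L^p(\R,\Q)\big\}.
\]
In \citep{BDM24} this number is written $\widetilde\rho_1(\cdot|\Q)\square\widetilde\rho_2(\cdot|\Q)(\ide)$. We call $f$ \emph{optimal for} $\Q$ if it attains the infimum. From the definitions,
\begin{equation}\label{eq:trivial}
\rho_1\square\rho_2(Y)\le v(\P_Y)\le J(f,Y),\qquad f\in\cA.
\end{equation}

To treat all $p$ together, we write $Z_N\conv Z$ for $\|Z_N-Z\|_p\to0$, with one exception. If $p=\infty$ and both risk measures have the Lebesgue property, $Z_N\conv Z$ means only that $Z_N\to Z$ a.s.\ and $\sup_N\|Z_N\|_\infty<\infty$. In either case, $\conv$ is implied by norm convergence and is preserved under differences.

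\begin{lemma}\label{lem:cont}
If $Y_N\conv Y$, $Z_N\conv Z$ and $f_N\to f$ in $\cA$, then
\[
R(Z_N,Y_N)\to R(Z,Y)\qquad\text{and}\qquad J(f_N,Y_N)\to J(f,Y).
\]
\end{lemma}
\begin{proof}
For the first limit we show that $Z_N\conv Z$ implies $\rho_i(Z_N)\to\rho_i(Z)$. In the exceptional case this is the Lebesgue property. Otherwise, arguing along subsequences, we may assume $\|Z_N-Z\|_p\le2^{-N}$. Then $H:=\sum_N N|Z_N-Z|\in L^p$, and monotonicity gives
\[
\rho_i(Z+H/N)\le\rho_i(Z_N)\le\rho_i(Z-H/N).
\]
Both bounds tend to $\rho_i(Z)$, because the finite convex function $t\mapsto\rho_i(Z+tH)$ is continuous on $\R$.

For the second limit, note that $|f_N(Y_N)-f(Y)|\le|Y_N-Y|+|f_N(Y)-f(Y)|$. The last term tends to $0$ in norm, by domination by $2|Y|$ if $p<\infty$ and because $Y$ is bounded if $p=\infty$. Hence $f_N(Y_N)\conv f(Y)$, and the first limit applies.
\end{proof}

The next lemma is all that we need to know about comonotonicity.

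\begin{lemma}\label{lem:finite}
Let $Y$ be simple. Then some $f\in\cA$ is optimal for $\P_Y$, and $v(\P_Y)\le R(Z,Y)$ for every simple $Z$.
\end{lemma}
\begin{proof}
The continuous function $J(\cdot,Y)$ has a minimizer on $\cA$, and every function of $Y$ is simple. So it suffices to find, for a given simple $Z$, some $f\in\cA$ with $J(f,Y)\le R(Z,Y)$.

Partition $\Omega$ into finitely many cells of positive probability on which $Y$ and $Z$ are a.s.\ constant. Let $E$ be the finite-dimensional space of random variables $W$ that take a constant value $W_A$ on each cell $A$. The set $\{S\in E: R(S,Y)\le R(Z,Y)\}$ is closed and contains $Z$, so it has an element $S$ of least $L^2$-norm. With $T:=Y-S$, we claim that
\begin{equation}\label{eq:comon}
(S_A-S_B)(T_A-T_B)\ge0\qquad\text{for all cells }A,B.
\end{equation}

Suppose instead that $S_A>S_B$ and $T_A<T_B$. Put $\theta:=\P(A\mid A\cup B)$ and $D:=(1-\theta)\ind_A-\theta\ind_B$. Replacing $W\in E$ on $A\cup B$ by its mean over that set produces $\overline W:=W-(W_A-W_B)D$. This does not increase risk:
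\begin{equation}\label{eq:average}
\rho_i(\overline W)\le\rho_i(W),\qquad i=1,2.
\end{equation}
To see this, take $U$ uniform on $[0,1)$ under $\P(\cdot\mid A\cup B)$. For $k=1,\dots,m$, let $W^k$ agree with $W$ outside $A\cup B$. On $A\cup B$, let it equal $W_A$ if the fractional part of $U+k/m$ is below $\theta$, and $W_B$ otherwise. Each $W^k$ has the law of $W$. The $m$ fractional parts are spaced $1/m$ apart, so the proportion of them below $\theta$ is within $1/m$ of $\theta$. Thus $\frac1m\sum_kW^k\to\overline W$ uniformly, and \eqref{eq:average} follows from convexity and continuity.

Now let $\varepsilon:=\min(S_A-S_B,\,T_B-T_A)>0$. Then $S-\varepsilon D$ lies on the segment $(S,\overline S]$, and $T+\varepsilon D$ lies on $(T,\overline T]$. By \eqref{eq:average} and convexity, $R(S-\varepsilon D,Y)\le R(S,Y)$. Since $S_A\ne S_B$, we have $\|\overline S\|_2<\|S\|_2$, and therefore $\|S-\varepsilon D\|_2<\|S\|_2$. This contradicts the choice of $S$ and proves \eqref{eq:comon}.

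The two factors in \eqref{eq:comon} add up to $Y_A-Y_B$, so $0\le S_A-S_B\le Y_A-Y_B$ whenever $Y_A\ge Y_B$. Hence $g(Y_A):=S_A$ is well defined. Interpolate linearly and extend $g$ by constants on the two remaining half-lines. Then $f:=g-g(0)\in\cA$, and cash additivity gives $J(f,Y)=R(S,Y)\le R(Z,Y)$.
\end{proof}

We now pass to the limit. Nothing is assumed about the existence of an optimum for the limiting position.

\begin{proposition}\label{prop:limit}
Let $Y_N\conv Y$ with each $Y_N$ simple, and let $f_N\in\cA$ be optimal for $\P_{Y_N}$. Then
\[
v(\P_{Y_N})\to v(\P_Y)=\rho_1\square\rho_2(Y),
\]
and every subsequential limit of $(f_N)_N$ is optimal for $\P_Y$.
\end{proposition}
\begin{proof}
Suppose $f_N\to f$ along a subsequence. Given $Z\in L^p$, choose simple $Z_N$ converging to $Z$ in norm. Along the subsequence, Lemmas \ref{lem:cont} and \ref{lem:finite} give
\begin{equation}\label{eq:chain}
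J(f,Y)=\lim J(f_N,Y_N)=\lim v(\P_{Y_N})\le\lim R(Z_N,Y_N)=R(Z,Y).
\end{equation}
Taking the infimum over $Z$, we see that both inequalities in \eqref{eq:trivial} are equalities. So $f$ is optimal, and $v(\P_{Y_N})\to v(\P_Y)$ along the subsequence. By compactness of $\cA$, every subsequence contains one of this kind, so the whole sequence of values converges.
\end{proof}

Every $X\in L^p$ is a norm limit of simple random variables. We have therefore also proved the existence theorem of \citep{JST08,FS08} for the finite, monotone functionals considered here.

\begin{corollary}\label{cor:exist}
For every $X\in L^p$, we have $\rho_1\square\rho_2(X)=v(\P_X)=\min_{f\in\cA}J(f,X)$.
\end{corollary}

\subsection{Approximation by neural networks}\label{sec:nn}
\begin{definition}
Fix a continuous, bounded, nonconstant $\sigma:\R\to\R$, acting on vectors coordinate by coordinate. The space $\cNN$ is the linear span of the functions $W_L\circ\sigma\circ\cdots\circ\sigma\circ W_1:\R\to\R$, where $L\ge2$ and the $W_\ell$ are affine maps between Euclidean spaces.
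\end{definition}

The following statement combines Theorems 2.8 and 2.11 of \citep{BDM24}. To avoid quoting a universal approximation theorem, we include the one-dimensional argument of \citep{LLPS93}.

\begin{theorem}\label{thm:nn}
For every $p\in[1,\infty]$ and $X\in L^p$,
\[
\rho_1\square\rho_2(X)=\inf\big\{\rho_1(g(X))+\rho_2(X-g(X))\ :\ g\in\cNN\big\}.
\]
\end{theorem}
\begin{proof}
Let $\cS$ be the span of the functions $x\mapsto\sigma(ax+b)$, $a,b\in\R$, and let $\overline\cS$ be its closure under uniform convergence on bounded sets. Convolve $\sigma$ with a smooth, compactly supported kernel, chosen so that the result $\tau$ is nonconstant. Riemann sums show that $\tau(ax+b)\in\overline\cS$. Repeated difference quotients in $a$ then show that $x^k\tau^{(k)}(ax+b)\in\overline\cS$ for all $k\ge0$. Being bounded and nonconstant, $\tau$ is not a polynomial, so no $\tau^{(k)}$ vanishes identically. Taking $a=0$, we find every monomial in $\overline\cS$. By the Weierstrass theorem, $\overline\cS$ contains every continuous function.

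Networks are bounded, so the inequality $\le$ in the statement is clear. For the converse, by Corollary \ref{cor:exist} and Lemma \ref{lem:cont}, it suffices to approximate $f(X)$ in norm by networks evaluated at $X$, for any $1$-Lipschitz $f$. By truncation we may assume that $f$ is bounded. Choose $g_n\in\cS$ within $1/n$ of $\ide$ on $[-n,n]$, and then $h_n\in\cS$ within $1/n$ of $f$ on the bounded set $g_n(\R)$. The network $h_n\circ g_n$ is bounded by $\sup|f|+1$ and is within $2/n$ of $f$ on $[-n,n]$. Hence $\|h_n(g_n(X))-f(X)\|_p\to0$, by dominated convergence if $p<\infty$ and because $X$ is bounded if $p=\infty$.
\end{proof}

\section{Convergence results}\label{sec:conv}
Let $X_1,X_2,\ldots$ be independent copies of $X\in L^p$, with empirical laws $\hP_N(\omega):=\frac1N\sum_{n=1}^N\delta_{X_n(\omega)}$. As in \citep{BDM24}, allocations are compared through the pseudometric
\[
d_{\P_X}(\varphi,\psi):=\sum_{h=1}^\infty2^{-h}\,\big\|\min\big(1,|\varphi-\psi|\ind_{[-h,h]}\big)\big\|_{L^\infty(\R,\P_X)}.
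\]
Uniform convergence on bounded subsets of $\supp\P_X$ implies convergence for $d_{\P_X}$. The optimizers in the following statement exist by Corollary \ref{cor:exist}.

\begin{theorem}\label{thm:main}
Let $p\in[1,\infty]$ and, if $p=\infty$, let $\rho_1$ and $\rho_2$ have the Lebesgue property. For $\P$-a.e.\ $\omega$ the following holds.
\begin{enumerate}
\item The values converge: $v(\hP_N(\omega))\to v(\P_X)=\rho_1\square\rho_2(X)$.
\item Suppose that $\rho_1$ is strictly convex, and let $\hphi,\hphi_N\in\cA$ be optimal for $\P_X$ and $\hP_N(\omega)$ respectively. Fix $x_0\in\supp\P_X$ and put $c_N:=\hphi_N(x_0)-\hphi(x_0)$. Then
\[
d_{\P_X}(\hphi_N-c_N,\hphi)\to0.
\]
In particular, if $0\in\supp\P_X$, the choice $x_0=0$ gives $d_{\P_X}(\hphi_N,\hphi)\to0$.
\end{enumerate}
\end{theorem}

To apply Proposition \ref{prop:limit}, we realize the empirical laws by a convergent sequence of random variables.

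\begin{lemma}\label{lem:coupling}
Under the hypotheses of Theorem \ref{thm:main}, for $\P$-a.e.\ $\omega$ there are simple $Y_N$ with law $\hP_N(\omega)$, and $Y$ with law $\P_X$, such that $Y_N\conv Y$.
\end{lemma}
\begin{proof}
Let $F_N$ and $F$ be the distribution functions of $\hP_N(\omega)$ and $\P_X$. For a.e.\ $\omega$, the strong law gives $F_N(t)\to F(t)$ at all rational $t$ and, if $p<\infty$, also $\frac1N\sum_{n\le N}|X_n(\omega)|^p\to\E|X|^p$. If $p=\infty$, we may assume instead that $|X_n(\omega)|\le\|X\|_\infty$ for all $n$. Fix such an $\omega$. Let $q(u):=\inf\{t:F(t)\ge u\}$, define $q_N$ likewise, and set $Y_N:=q_N(U)$ and $Y:=q(U)$, with $U$ uniform on $(0,1)$. These variables have the required laws.

If $q$ is continuous at $u$ and $s<q(u)<t$ with $s,t$ rational, then $F(s)<u<F(t)$. For large $N$ the same holds for $F_N$, so that $s<q_N(u)\le t$. Since $q$ has at most countably many discontinuities, $Y_N\to Y$ a.s. This settles the case $p=\infty$. If $p<\infty$, then $\E|Y_N|^p\to\E|Y|^p$, and Fatou's lemma applied to $2^p(|Y_N|^p+|Y|^p)-|Y_N-Y|^p\ge0$ gives $\E|Y_N-Y|^p\to0$.
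\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $\omega$, $Y_N$ and $Y$ as in Lemma \ref{lem:coupling}. Item 1 is then Proposition \ref{prop:limit}.

For item 2, any subsequence of $(\hphi_N)_N$ has a further subsequence converging to some $\psi\in\cA$. By Proposition \ref{prop:limit}, both $\psi(Y)$ and $\hphi(Y)$ minimize $R(\cdot,Y)$. Their difference is a.s.\ constant, since otherwise their midpoint would be strictly better. By continuity, $\psi-\hphi$ equals a constant $c$ on all of $\supp\P_X$. Along the further subsequence we thus have $c_N\to c$, and $\hphi_N-c_N\to\hphi$ uniformly on bounded subsets of $\supp\P_X$. As the first subsequence was arbitrary, item 2 follows.
\end{proof}

\begin{remark}\label{rem:cash}
Theorem 3.3 of \citep{BDM24} is displayed without the constants $c_N$, and a footnote in its proof translates $X$ so that $0\in\supp\P_X$. This is the last assertion of item 2. Some such normalization is necessary: if $X\equiv1$, every element of $\cA$ is optimal for $\P_X=\hP_N$, yet $d_{\P_X}(\ide,0)=1$.

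Our proof covers every case in which the statement without constants is true. Indeed, if $d_{\P_X}(\hphi_N,\hphi)\to0$ for all choices of optimizers, the triangle inequality forces all optimizers for $\P_X$ in $\cA$ to agree on $\supp\P_X$. Conversely, when they agree, $c=0$ in the proof above, so $c_N\to0$ and $d_{\P_X}(\hphi_N,\hphi)\to0$.
\end{remark}

\begin{remark}
The argument of \citep{BDM24} also applies to approximating laws that are not empirical, and so does ours. Once Corollary \ref{cor:exist} is known, the inequality in \eqref{eq:chain} holds for arbitrary $Y_N\in L^p$. Moreover, the proof of Lemma \ref{lem:coupling} works with any dense set in place of the rationals. Hence Theorem \ref{thm:main} remains true with $\hP_N(\omega)$ replaced by any laws $\Q_N$ converging weakly to $\P_X$, provided that their $p$-th absolute moments are finite and converge to $\E|X|^p$ (if $p<\infty$), or that their supports are uniformly bounded (if $p=\infty$).
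\end{remark}

\end{document}
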